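# Quickest change detection for UAV-based sensing: a short proof of the LS-CD bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abbas, Kumar and Chattopadhyay introduced the LS-CD algorithm, with which one unmanned aerial vehicle (UAV) watches two locations for a change in distribution. Their main results are two-sided bounds on its average run length to false alarm (ARL) and an upper bound on its worst-case average detection delay (WADD). We derive both results from Lorden's first-passage inequality, whose short proof we include, and a change of measure. The bounds are explicit and hold at every threshold. The WADD theorem and the ARL lower bound are recovered in full. The ARL upper bound is false with its published constants. We prove the same formula with two constants corrected, and show that neither correction can be omitted.

## I. Introduction

A sensor that patrols several sites must divide its time among them, and it sees nothing while it travels. For a single site, quickest change detection is well understood: Page's CUSUM rule [2] is optimal for Lorden's criterion [3], [4]. For several streams sampled one at a time, Dragalin [5] proposed moving on whenever the CUSUM statistic returns to zero. Xu, Mei and Moustakides [6] proved that such a rule is second-order optimal when one stream changes. Chaudhuri, Fellouris and Tajer [7] extended the rule to dependent streams and bounded its delay in terms of ladder probabilities. In these models, switching takes no time.

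The Location Switching and Change Detection (LS-CD) algorithm of Abbas, Kumar and Chattopadhyay [1] allows for travel time. It runs several sequential probability ratio tests (SPRTs) on each visit. Besides Lorden's inequality [8], the analysis in [1] uses approximate formulas for exit probabilities and exit times, ladder-variable duality, the Bretagnolle–Huber inequality, a stochastic ordering of initial states, and a delay recursion solved in two cases. We show that none of these additional steps is needed.

Our contributions are the following.

1. We bound the duration and both error probabilities of one SPRT in a single short lemma. A pathwise inequality, which brings in the total variation distance, replaces the ladder variables.
2. We deduce the ARL bounds of [1, Theorem 1 and Corollary 1] with no remainder terms. Two constants in the upper bound must change, as we show by counterexample.
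3. We prove the WADD bound of [1, Theorem 2] by counting separately the slots spent at the changed location and the slots spent away from it. The worst initial state need not be identified.

Two steps are retained from [1]: the renewal formula for the ARL, and the use of Jensen's inequality to bound a false alarm probability from below. Separating observation time from idle time is familiar from data-efficient detection [9]. The total variation distance appears in a related estimate of Baron and Malov [10], on the exponential moment of the CUSUM statistic. The exponential order of the ARL of ordinary CUSUM is classical [11], and related explicit bounds appear in [12].

Section II collects the classical tools, and Section III describes the model. Section IV states the results, Section V evaluates an example, and Section VI concludes. The main proofs occupy Appendices A–D. Appendices E and F concern only the quality of the constants.

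## II. Background

Let $Y_1,Y_2,\dots$ be i.i.d., with density $f$ under $\mathbb P_\infty$ and density $g$ under $\mathbb P_0$. The two laws are distinct and mutually absolutely continuous. Put $Z_t=\log(g(Y_t)/f(Y_t))$ and $S_t=Z_1+\dots+Z_t$. The CUSUM statistic obeys
$$W_t=\max\{W_{t-1}+Z_t,\,0\},$$
so $W_t\ge S_t$ from any initial value $W_0\ge0$.

We use two textbook identities [11]. *Wald's identity* states that $\mathbb E\sum_{t\le T}h(Y_t)=\mathbb ET\cdot\mathbb Eh(Y_1)$ when $h(Y_1)$ is integrable and $T$ is a stopping time of finite mean. The *likelihood ratio identity* states that
$$\mathbb P_\infty(\mathcal E)=\mathbb E_0[e^{-S_T};\mathcal E],\qquad \mathbb P_0(\mathcal E)=\mathbb E_\infty[e^{S_T};\mathcal E]\tag{1}$$
for every stopping time $T$ and every event $\mathcal E\subseteq\{T<\infty\}$ determined by time $T$.

The remaining tool is Lorden's inequality.

**Lemma 1** (Lorden [8]). *Let $S_t$ be any random walk from $0$ whose i.i.d. increments have mean $\mu>0$ and second moment $s<\infty$. Let $N(c)=\inf\{t\ge1:S_t\ge c\}$. For every $c\ge0$,*
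$$\mu\,\mathbb EN(c)=\mathbb ES_{N(c)}\le c+s/\mu .$$

*Proof.* See Appendix A.

## III. System Model

The model is that of [1]. There are two locations, $A$ and $B$, and $l'$ denotes the location other than $l$. In each slot the UAV either takes one observation at its current location or travels. A flight takes $\tau\ge0$ slots.

Observations are independent across slots and locations. At location $l$ they have density $f_l$ before an unknown time $\nu_l$ and density $g_l$ from then on. At most one location changes.

Each pair $(f_l,g_l)$ is as in Section II. As in [1], its log-likelihood ratio $Z_l$ has finite second moments. Write
$$I_l=D(g_l\|f_l)=\mathbb E_0Z_l,\qquad \tilde I_l=D(f_l\|g_l)=-\mathbb E_\infty Z_l,$$
$$J_l=\mathbb E_0Z_l^2,\qquad \tilde J_l=\mathbb E_\infty Z_l^2 .$$

The quantity $\mathrm{ARL}_l$ is the mean time to the first alarm at either location, when the UAV starts at $l$ and no change occurs. If $T_l'$ is the time of the first alarm at $l$, then
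$$\mathrm{WADD}_l=\sup_{\nu\ge1}\operatorname*{ess\,sup}\ \mathbb E^l_\nu\big[(T'_l-\nu)^+\mid\mathcal I_l^{\nu-1}\big].$$
Here $\mathbb E_\nu^l$ refers to a change at $l$ at time $\nu$, and $\mathcal I_l^{\nu-1}$ is the history collected at $l$ before $\nu$.

### A. The LS-CD Algorithm

Fix thresholds $\gamma_A,\gamma_B>0$ and an integer $n\ge1$. A *cycle* at $l$ runs the CUSUM statistic from $0$ until an observation takes it out of $(0,\gamma_l)$. The cycle ends in an *alarm* if the statistic is then at least $\gamma_l$, and in a *reset* if it is $0$. A *visit* consists of successive cycles. After $n$ resets, the UAV flies to the other location and begins a visit there.

In computing $\mathrm{WADD}_l$, a false alarm at $l'$ ends the visit to $l'$, as in [1, Eqs. (9)–(10)]. Halting at that alarm instead would only shorten the time to stopping.

## IV. Performance Analysis

The bounds involve three constants, none of which depends on the thresholds, on $n$ or on $\tau$:
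$$d_l=1-\int\min(f_l,g_l),\qquad M_l=\frac{\tilde J_l}{\tilde I_l^{\,2}},\qquad K_l=d_l\exp\Big\{-\frac{J_l}{d_lI_l}\Big\}.\tag{2}$$
The first is the total variation distance between $f_l$ and $g_l$, so $d_l>0$.

### A. One-Sided SPRT Analysis

Let $T_l$ be the length of a cycle at $l$, and put $m_l=\mathbb E_\infty T_l$. Let $T_l^{(w)}$ be the remaining length of a cycle whose statistic stands at $w\in[0,\gamma_l)$. The two error probabilities of a cycle are
$$\psi_l=\mathbb P_\infty(\text{alarm}),\qquad \beta_l=\mathbb P_0(\text{reset}).$$

**Lemma 2.** *For every $\gamma_l>0$:*

*(a) $\mathbb E_\infty T_l^{(w)}\le w/\tilde I_l+M_l$. In particular, $1\le m_l\le M_l$.*

*(b) $\beta_l\le1-d_l$.*

*(c) $K_le^{-\gamma_l}\le\psi_l\le e^{-\gamma_l}$.*

*Proof.* See Appendix B.

### B. ARL Analysis of LS-CD

For $a,b\ge0$ and $x,y\in[0,1)$, define
$$F(a,b;x,y)=\frac{a\sum_{k=0}^{n-1}x^k+b\,x^n\sum_{k=0}^{n-1}y^k+\tau x^n(1+y^n)}{1-x^ny^n}.\tag{3}$$

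**Theorem 1.** *Let $u_l=1-e^{-\gamma_l}$ and $v_l=1-K_le^{-\gamma_l}$. For all thresholds,*
$$F(1,1;u_l,u_{l'})\ \le\ \mathrm{ARL}_l\ \le\ F(M_l,M_{l'};v_l,v_{l'}).\tag{4}$$

*Proof.* See Appendix C.

**Corollary 1.** *If the two locations have the same densities and the same threshold $\gamma$, then*
$$\Big(1+\frac\tau n\Big)e^\gamma-\tau\ \le\ \mathrm{ARL}_l\ \le\ \frac1K\Big(M+\frac\tau n\Big)e^\gamma .$$
*Taking $\tau=0$ gives $e^\gamma\le \mathrm{ARL}\le(M/K)e^\gamma$ for ordinary CUSUM.*

*Proof.* See Appendix C.

The lower bound in (4) is that of [1], without its $O(1)$ term. We follow the form derived in [1, Appendix E], since the display in [1, Eq. (6)] omits an exponent $n$ in the denominator.

The upper bound of [1] is the right side of (4) plus $O(1)$, with $M_l$ and $K_l$ replaced by $1+C_l^\circ$ and $K_l^\circ$, where
$$C^\circ_l=1+\frac{\mathbb E_\infty Z_l^+}{\tilde I_l},\qquad K^\circ_l=q_l\exp\Big\{-\frac{J_l}{q_lI_l}\Big\},\qquad q_l=\mathbb P_0(Z_l>0).$$
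Its derivation has two errors. First, [1, Lemma 2] asserts $\beta_l\le1-q_l$. In fact $\beta_l\ge1-q_l$, because a nonpositive first step already causes a reset. Second, an $O(1)$ error in $m_l$ is treated as additive, although it is multiplied by a factor exponential in the thresholds. Both errors affect the statement.

**Proposition 1.** *The upper bounds of [1, Theorem 1 and Corollary 1] are false in general, even for identical locations and $\tau=0$. The upper bound of that theorem remains false if*

*(i) $K_l^\circ$ is kept and $C_l^\circ$ is replaced by any constant depending only on $(f_l,g_l)$; or*

*(ii) $C_l^\circ$ is kept and $K_l^\circ$ is replaced by any positive constant depending only on $(f_l,g_l)$.*

*Proof.* See Appendix E.

*Remark 1.* The proof of Theorem 1 uses $d_l$ and $M_l$ only through $0<d_l\le1-\beta_l$ and $m_l\le M_l$. Any other pair satisfying these inequalities may be substituted. This includes the ladder constants $\mathbb P_0(S_t>0\text{ for all }t\ge1)$ and $\mathbb E_\infty\inf\{t\ge1:S_t\le0\}$, which a repair of the original argument would use. The shorter proof therefore loses nothing.

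The constants in (2) give the shortest argument. The next lemma, which the theorems do not need, gives better ones for weak signals.

**Lemma 3.** *We have $\psi_l\ge d_le^{-1-J_l/I_l}e^{-\gamma_l}$ and $m_l\le1/d_l$. Hence Theorem 1 and Corollary 1 also hold with $K_l=d_le^{-1-J_l/I_l}$ and $M_l=1/d_l$, even when $\tilde J_l=\infty$.*

*Proof.* See Appendix F.

### C. WADD Analysis of LS-CD

**Theorem 2.** *For all thresholds,*
$$\mathrm{WADD}_l\le\frac{\gamma_l}{I_l}+\max\Big\{C_1+\frac{\gamma_{l'}}{\tilde I_{l'}},\ C_2\Big\}+\frac{J_l}{I_l^2},\tag{5}$$
*where*
$$C_2=\frac{2\tau+nM_{l'}}{1-(1-d_l)^n},\qquad C_1=C_2-\tau .$$
*If no initial value $w\in(0,\gamma_{l'})$ gives a longer mean pre-change visit to $l'$ than $w=0$, the maximum may be replaced by $C_2$.*

*Proof.* See Appendix D.

*Remark 2.* In [1], $O(1)$ denotes a quantity bounded independently of the thresholds and of $w$. The terms called $C_1$ and $C_2$ there differ from ours by such quantities. Thus (5) implies [1, Theorem 2] as published. The last sentence of our theorem covers the case written $w^*\notin(0,\gamma_{l'})$ in [1].

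## V. Numerical Results

Take identical locations with observations in $\{-1,1\}$, and let
$$g(1)=f(-1)=\frac{1+\varepsilon}2,\qquad a=\log\frac{1+\varepsilon}{1-\varepsilon},\qquad 0<\varepsilon<1.\tag{6}$$
Then $d=\varepsilon$. Appendix E shows that, as $\gamma\to\infty$ through multiples of $a$,
$$\beta\to1-d,\qquad e^{-\gamma}\mathrm{ARL}_l\to\frac1\varepsilon\Big(\frac{1+\varepsilon}{2\varepsilon}+\frac\tau n\Big).\tag{7}$$
In particular, Lemma 2(b) is sharp. The table compares the second limit with the upper bounds, for $\tau=0$.

| $\varepsilon$ | Exact limit | Bound stated in [1] | Corollary 1 with Lemma 3 |
|---|---|---|---|
| $0.1$ | $55$ | $4.5\times10^2$ | $2.0\times10^3$ |
| $0.01$ | $5050$ | $5.4\times10^3$ | $2.0\times10^5$ |
| $0.001$ | $500500$ | $5.4\times10^4$ (violated) | $2.0\times10^7$ |

For every $\tau$ and $n$, the bound from Lemma 3 exceeds the exact limit by a factor of at most $2e^{1+a/\varepsilon}$. This factor tends to $2e^3$ as $\varepsilon\to0$.

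## VI. Conclusion

Both performance theorems for LS-CD follow from one first-passage inequality and a change of measure. The delay bound and the lower bound on the run length hold as claimed in [1], with no unspecified remainders. The upper bound on the run length holds in the claimed form once its two constants are corrected.

## Appendix A: Proof of Lemma 1

The argument is Lorden's [8]. Since $N(0)\le N(c)$, it suffices to treat $c>0$. Let $X_t$ be the increments, and choose $a>0$ with $\mathbb E\min(X_1,a)>0$. The sum of the variables $\min(X_t,a)$ up to time $\min(N(c),k)$ is at most $c+a$. Applying Wald's identity and letting $k\to\infty$ gives $\mathbb EN(c)<\infty$. Hence
$$\mu\,\mathbb EN(c)=c+r(c),\qquad\text{where } R(c)=S_{N(c)}-c,\quad r(c)=\mathbb ER(c).$$

For $0<x<c$, restarting the walk at $N(x)$ gives $\mathbb EN(c)\le\mathbb EN(x)+\mathbb EN(c-x)$. Therefore $r(c)\le r(x)+r(c-x)$, and integration gives $c\,r(c)\le2\int_0^cr(x)\,dx$.

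The region under the graph of $R$ on $(0,S_{N(c)}]$ consists of right isosceles triangles, one for each new maximum of the walk. The triangle created at time $t$ has legs of length at most $X_t$. The part of the region to the right of $c$ has area $R(c)^2/2$. Thus
$$2\int_0^cR(x)\,dx+R(c)^2\le\sum_{t\le N(c)}X_t^2 .$$
Take expectations and use $\mathbb ER(c)^2\ge r(c)^2$. This gives
$$r(c)\,(c+r(c))\le s\,\mathbb EN(c)=\frac s\mu\,(c+r(c)),$$
so $r(c)\le s/\mu$. ∎

## Appendix B: Proof of Lemma 2

We drop the index $l$. The cycle length is $T=\inf\{t\ge1:S_t\notin(0,\gamma)\}$, which is finite under both laws because the walk has nonzero drift. Let $\mathcal E=\{S_T\ge\gamma\}$ and $p=\mathbb P_0(\mathcal E)=1-\beta$.

(a) A cycle started at $w$ ends no later than the first $t\ge1$ with $-S_t\ge w$. Apply Lemma 1 to $-S_t$ under $\mathbb P_\infty$.

(b) On $\mathcal E^c$ we have $S_T\le\min(Z_1,0)$, since $Z_1\le0$ forces $T=1$. By (1),
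$$\beta=\mathbb E_\infty[e^{S_T};\mathcal E^c]\le\mathbb E_\infty\min(e^{Z_1},1)=\int\min(g,f)=1-d .$$

(c) By (1), $\psi=\mathbb E_0[e^{-S_T};\mathcal E]\le e^{-\gamma}$. On $\mathcal E$ we have $T=N(\gamma)$, and $S_{N(\gamma)}-\gamma$ is nonnegative everywhere. Lemma 1 therefore gives $\mathbb E_0[S_T-\gamma\mid\mathcal E]\le J/(pI)$. By Jensen's inequality,
$$\psi\ge p\exp\{-\mathbb E_0[S_T\mid\mathcal E]\}\ge p\,e^{-J/(pI)}e^{-\gamma}.\tag{8}$$
The right side increases with $p$, and $p\ge d$ by (b). ∎

## Appendix C: Proofs of Theorem 1 and Corollary 1

Put $x=1-\psi_l$ and $y=1-\psi_{l'}$. A tour consists of $n$ cycles at $l$, a flight, $n$ cycles at $l'$ and a flight back, and it is cut short at the first alarm. Weight the mean length of each stage by the probability of reaching it. The mean length of a tour is then the numerator of (3), with $a=m_l$ and $b=m_{l'}$. With probability $x^ny^n$ there is no alarm, and the process starts afresh. Hence
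$$\mathrm{ARL}_l=F(m_l,m_{l'};1-\psi_l,1-\psi_{l'}).\tag{9}$$
By inspection of (3), $F$ is nondecreasing in each argument. Parts (a) and (c) of Lemma 2 now give (4).

For the corollary, note that
$$F(a,a;x,x)=\frac a{1-x}+\frac{\tau x^n}{1-x^n}.$$
Since $nx^n(1-x)\le1-x^n\le n(1-x)$, we get
$$\frac{a+\tau/n}{1-x}-\tau\le F(a,a;x,x)\le\frac{a+\tau/n}{1-x}.\tag{10}$$
Apply this to the two sides of (4). ∎

## Appendix D: Proof of Theorem 2

Let the change occur at $l$ at time $\nu$. Condition on the entire past at both locations, with no alarm at $l$ so far. A bound that is uniform in this past also bounds $\mathrm{WADD}_l$. Every slot from $\nu$ until the alarm is either an observation at $l$ or part of an *absence*, meaning a flight to $l'$, a visit there and a flight back.

*Observations at $l$.* The UAV's position depends only on earlier data. We may therefore draw its post-change observations at $l$, in order, from one i.i.d. sequence with density $g_l$, independent of the past. Let $S_k$ be the log-likelihood ratio walk of this sequence.

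The UAV leaves $l$ only when the statistic there is $0$, so absences do not alter that statistic. After $k$ of these observations it is at least $S_k$. The alarm thus needs at most $N(\gamma_l)$ observations at $l$. By Lemma 1, their mean number is at most $\gamma_l/I_l+J_l/I_l^2$.

*Absences.* By Lemma 2(a), a complete absence has mean length at most $H=2\tau+nM_{l'}$, given everything before it. The first absence may already be under way at time $\nu$. If the UAV is then at $l'$, one flight has been completed, and the bound for the current cycle increases by at most $\gamma_{l'}/\tilde I_{l'}$. In every other position the bound $H$ applies. So the first absence contributes at most
$$\max\{H-\tau+\gamma_{l'}/\tilde I_{l'},\ H\}.\tag{11}$$

For $k\ge1$, absence number $k+1$ occurs only if the first $kn$ cycles at $l$ after the first absence all end in resets. By Lemma 2(b), this has probability at most $(1-d_l)^{kn}$. The later absences therefore contribute at most
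$$H\sum_{k\ge1}(1-d_l)^{kn}=C_2-H .$$
Adding the three contributions gives (5).

Under the hypothesis in the last sentence of the theorem, the remainder of any visit to $l'$ has mean at most that of a fresh visit, hence at most $nM_{l'}$. Then (11) may be replaced by $H$. ∎

## Appendix E: Proof of Proposition 1

*First example.* Use (6) with $\gamma=ka$, where $k$ is a positive integer. Then $Z=\pm a$, $I=\tilde I=\varepsilon a$, $J=a^2$ and $q=(1+\varepsilon)/2$.

Under $\mathbb P_\infty$, the variable $S_T$ takes the values $-a$, $0$ and $\gamma$, with respective probabilities $(1+\varepsilon)/2$, $(1-\varepsilon)/2-\psi$ and $\psi$. Identity (1) gives $\mathbb E_\infty e^{S_T}=1$, and Wald's identity gives $\mathbb E_\infty S_T=-\varepsilon a\,m$. Solving these equations,
$$\psi=\frac{\varepsilon}{e^\gamma-1},\qquad m=\lambda-\frac k{e^\gamma-1},\qquad\text{where }\lambda=\frac{1+\varepsilon}{2\varepsilon}.$$
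Also $1-\beta=e^\gamma\psi$ by (1). Together with (9) and (10), this proves (7).

In this example $C^\circ=\lambda$, and $K^\circ=qe^{-a/(q\varepsilon)}\to e^{-4}/2$ as $\varepsilon\to0$. The upper bounds of [1] would imply
$$\frac{\lambda+\tau/n}{\varepsilon}\le\frac{1+C^\circ+\tau/n}{K^\circ}.$$
For $\tau=0$ and $\varepsilon\to0$, the left side is asymptotic to $1/(2\varepsilon^2)$ and the right side to $e^4/\varepsilon$. This proves the first assertion. For (i), fix $\varepsilon$ with $\varepsilon<K^\circ$. The inequality then fails for large $\tau/n$, whatever constant replaces $C^\circ$.

*Second example.* Fix the densities at $B$, and take $n=1$ and $\tau=0$. At $A$, let the observations lie in $\{0,1\}$, with $f_A(0)=\varepsilon<1/2$ and $0<g_A(0)<\varepsilon$. Then $Z_A\le\log2$, while $\tilde I_A\to\infty$ as $g_A(0)\to0$. Choose $g_A(0)$ so small that $C_A^\circ\le2$.

A cycle at $A$ cannot reset before the first $0$ is observed, so $\liminf_{\gamma_A\to\infty}m_A\ge1/\varepsilon$. By (9) and Lemma 2(c),
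$$\liminf_{\gamma_A\to\infty}\mathrm{ARL}_A\ge e^{\gamma_B}/\varepsilon .$$
With positive constants $\kappa_l$ in place of $K_l^\circ$, the claimed upper bound is at most $(4+C_B^\circ)e^{\gamma_B}/\kappa_B+O(1)$ in the same limit. Choosing first $\varepsilon<\kappa_B/(4+C_B^\circ)$ and then $\gamma_B$ large gives a contradiction. This proves (ii). ∎

## Appendix F: Proof of Lemma 3

We keep the notation of Appendix B. Under $\mathbb P_0$, repeating cycles until an alarm takes mean time $\mathbb E_0T/p$. This is at most $\mathbb E_0N(\gamma)$, since $W_t\ge S_t$. Wald's identity and Lemma 1 give $\mathbb E_0S_T\le p(\gamma+J/I)$. Next, by (1),
$$\mathbb E_0[-S_T;\mathcal E^c]\le\mathbb E_0[e^{-S_T}-1;\mathcal E^c]=(1-\psi)-(1-p)\le p .$$
Adding the two inequalities gives $\mathbb E_0[S_T\mid\mathcal E]\le\gamma+J/I+1$. The first inequality in (8), with $p\ge d$, proves the bound on $\psi$.

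For $m$ we use the classical time-reversal argument. Let $\sigma=\inf\{t\ge1:S_t>0\}$. When $\sigma<\infty$ we have $S_\sigma\ge Z_1^+$, so (1) gives
$$\mathbb P_\infty(\sigma<\infty)\le\mathbb E_0e^{-Z_1^+}=1-d .$$
Decompose according to the last index $j$ at which $S_0,\dots,S_t$ attains its minimum, and reverse the first $j$ increments. This gives
$$1=\sum_{j=0}^t\mathbb P_\infty(\sigma>j)\,\mathbb P_\infty(S_1,\dots,S_{t-j}>0)\ge d\sum_{k=0}^t\mathbb P_\infty(T>k).$$
Letting $t\to\infty$ yields $m\le1/d$. Neither argument uses $\tilde J$, and Appendix C applies unchanged. ∎
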